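# Only Periodic Sampling Accelerates the Stochastic Heavy Ball Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** On consistent least-squares problems the expected iterates of the stochastic heavy ball method converge at an accelerated rate, but under independent sampling the iterates themselves need not. We ask which dependent sampling orders close this gap, and we answer the question for all stationary ergodic orders on finitely many samples. The worst-case complexity is $O(\sqrt\kappa)$ iterations per digit if and only if the order is periodic. Every order of positive entropy needs $\Omega(\sqrt\kappa\log\kappa)$ iterations per digit, and in fixed dimension this barrier is sharp up to the power of the logarithm. The key step shows that if the method tolerates a large momentum without a small stepsize, then the next sample can be predicted from the past.

## 1 Introduction

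We consider the problem

$$\min_{x\in\mathbb R^d} f(x):=\sum_{i=1}^n p_if_i(x),\qquad f_i(x):=\tfrac12(x-x_*)^\top Z_i(x-x_*),\tag{1}$$

where the $p_i>0$ are probabilities and $0\preceq Z_i\preceq I$. In the stochastic reformulation of a consistent linear system studied by Loizou and Richtárik [1], $Z_i$ is the orthogonal projector associated with the $i$th sketch. We work on the range of the Hessian $W:=\sum_ip_iZ_i$, so its extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ lie in $(0,1]$.

The stochastic heavy ball method (SHB) adds Polyak's momentum [2] to a stochastic gradient step:

$$\boxed{x_{k+1}=x_k-\omega\nabla f_{i_k}(x_k)+\beta(x_k-x_{k-1})}\tag{2}$$

For independent indices $i_k$, the results of [1] pull in two directions. With $\omega=1$ and a suitable $\beta$ close to $1$, the *expected* iterates gain a digit every $O(\lambda_{\min}^{-1/2})$ steps. The guarantees for the iterates and their averages, however, require $\omega+2\beta<2$. The stepsize must then vanish as $\beta\to1$, and the acceleration is lost.

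We keep the algorithm and the probabilities $p_i$, and give up only independence. *For which sampling orders does the accelerated complexity hold for the iterates themselves?* The candidates include random reshuffling, Markov chains, antithetic schemes and deterministic low-discrepancy sequences.

### 1.1 Contributions

Let $\kappa$ be an upper bound on $1/\lambda_{\min}$.

- **Stability forces predictability.** Suppose the Kaczmarz method with momentum $\beta$ is stable on the identity matrix for all stepsizes in $[\omega/4,\omega]$. Then the next row can be guessed from the past with error probability $O\big(n(1-\beta)^{\sqrt\omega/300}\big)$ (Theorem 1).
- **A complete classification.** Optimally tuned SHB has worst-case complexity $O(\sqrt\kappa)$ exactly when the order is periodic. Positive entropy costs at least a factor of order $\log\kappa$ (Theorem 2).
- **The barrier is polylogarithmic.** In fixed dimension, there are orders with a constant amount of randomness per step that lose only a power of $\log\kappa$ (Theorem 3).

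### 1.2 Related Work

Kidambi et al. [3] gave regression problems on which SHB with independent samples is no faster than SGD. Morwani et al. [4] prove lower bounds that depend on the batch size. Minibatching restores acceleration [5], and Garg and Dereziński [6] obtain the complexity $\tilde O(\kappa/m+\sqrt\kappa)$ with batch size $m$ for the class (1). All these results assume independence.

For dependent data, Banman et al. [7] use Floquet theory to show that periodic covariate shift can make momentum diverge. Shaw and Whalley [8] study how shuffling affects the bias of momentum methods. Goujaud et al. [9] analyze the deterministic method with periodic stepsizes. We know of no earlier lower bound for SHB that covers arbitrary dependent orders.

Our tools come from spectral theory. Kotani [10] proved that a random Schrödinger operator whose Lyapunov exponent vanishes on a set of positive measure has a deterministic potential; Simon [11] treated the discrete case. Finitely valued potentials of this kind are periodic [12, 13], and [14] gives a linear analogue. Step 2 of Lemma 3 is Kotani's computation, and the compactness argument in Section 3.4 follows [12, 13]. Those theorems are qualitative, and concern an exponent that is exactly zero. Here the exponent is only at most about $1-\beta$, and the spectral parameter is the stepsize. We therefore prove a quantitative version in terms of the prediction error.

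The sufficiency of periodicity (Lemma 4) is a discrete form of the Lyapunov–Krein stability criterion [15], included to make the classification self-contained. The counting argument for Theorem 3 is of a kind used in subsequence reconstruction [16].

## 2 Convergence Results

An *order* is a stationary ergodic sequence $(i_k)_{k\in\mathbb Z}$ with $\mathbb P(i_k=i)=p_i$, chosen without reference to the iterates. Schemes that run in epochs, such as random reshuffling, become orders after a uniformly random shift of time. An order is *periodic* if, for some $N$, almost surely $i_{k+N}=i_k$ for all $k$.

Let $\mathcal F_0$ be generated by $(i_k)_{k\le0}$. The *prediction error* of the order is

$$\nu:=\min\{\mathbb P(\hat\imath\ne i_1):\hat\imath\text{ is }\mathcal F_0\text{-measurable}\}.$$

It is positive exactly when the entropy rate is positive.

Let $\Phi_k$ be the linear map taking $(x_1-x_*,x_0-x_*)$ to $(x_{k+1}-x_*,x_k-x_*)$. By the Furstenberg–Kesten theorem, the *convergence factor*

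$$\rho:=\lim_k\|\Phi_k\|^{1/k}=\exp\lim_k\tfrac1k\mathbb E\log\|\Phi_k\|$$

exists almost surely and is constant. By Jensen's inequality, lower bounds on $\rho$ also apply to L2 convergence. Our upper bounds hold along every sample path. Below, $c$ and $C$ denote positive absolute constants.

### 2.1 Stability: large momentum needs a predictable order

Take $d=n$ and $Z_i=e_ie_i^\top$. This is the Kaczmarz method with momentum, applied to the identity matrix. For $0<\omega\le1$ and $\frac12\le\beta<1$, call $(\omega,\beta)$ *safe* if $\rho\le1$ for momentum $\beta$ and every stepsize in $[\omega/4,\omega]$.

**Theorem 1.** *For every order the following hold.*

*(i) If $(\omega,\beta)$ is safe, then*
$$\nu\le Cn\,(1-\beta)^{\sqrt\omega/300}.$$

*(ii) There is a fixed $\omega$ such that $(\omega,\beta)$ is safe for values of $\beta$ arbitrarily close to $1$ if and only if the order is periodic.*

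**Remark 1.** For independent sampling, [1] allows stepsizes up to $2(1-\beta)$. By (i), no dependence structure with $\nu>0$ can raise the safe stepsize above $O\big(\log^{-2}\frac1{1-\beta}\big)$.

### 2.2 Complexity: accelerated rate if and only if the order is periodic

Fix an order. Its optimally tuned worst-case complexity, in iterations per digit, is

$$K_d(\kappa):=\inf_{\omega>0,\ \beta\ge0}\ \sup\ \frac1{(1-\rho)_+},$$

where the supremum is over all problems (1) on $\mathbb R^d$ with $\lambda_{\min}\ge1/\kappa$.

**Theorem 2.** *Let $d\ge1$.*

*(i) If the order has period $N$, then $K_d(\kappa)\le7N\sqrt\kappa$ for all $\kappa\ge1$.*

*(ii) If the order is not periodic, then $K_d(\kappa)/\sqrt\kappa\to\infty$ as $\kappa\to\infty$.*

*(iii) If $\nu>0$ and $\kappa\ge256/\min_ip_i$, then*
$$K_d(\kappa)\ge c\,\frac{\sqrt\kappa\,\log\kappa}{\log(Cn/\nu)}.$$

**Remark 2.** Part (iii) covers random reshuffling, its symmetrized variants, and every irreducible Markov chain that is not a deterministic cycle. Part (ii) also covers aperiodic deterministic schemes. In particular, if some $p_i$ is irrational, then no order with these probabilities attains $O(\sqrt\kappa)$.

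**Remark 3.** Theorem 1 concerns projectors, as in [1]. Theorem 2 takes the worst case over the larger class $0\preceq Z_i\preceq I$, as in [6], and we do not claim its lower bounds for projectors alone. The separation between (i) and (iii) is for fixed $n$ and large $\kappa$. We have not optimized the constants.

### 2.3 Random orders: accelerated rate up to logarithms

**Theorem 3.** *Fix $n\ge2$ and $d\ge1$. For every sufficiently large $\kappa$ there is an order with $p_i=1/n$ and $\nu\ge1/100$ such that*
$$K_d(\kappa)\le C_{n,d}\,\sqrt\kappa\,(\log\kappa)^{nd^2+2}.$$

**Remark 4.** Among orders with uniform probabilities and $\nu\ge1/100$, the best complexity is therefore $\sqrt\kappa\,(\log\kappa)^{\Theta(1)}$. We do not determine the exact power.

## 3 Proofs

For $0<\beta<1$ put

$$\theta=\tfrac12\log(1/\beta),\qquad\sigma=2\cosh\theta,\qquad g=\omega/\sqrt\beta,\qquad u_k=\beta^{-k/2}(x_k-x_*).$$

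Then (2) becomes

$$u_{k+1}+u_{k-1}=(\sigma I-gZ_{i_k})u_k.\tag{3}$$

In the setting of Theorem 1 the coordinates decouple. Fix a coordinate $j$, let $\xi_k=\mathbf 1\{i_k=j\}$, and define

$$T_N(z)=\begin{pmatrix}\sigma-z\xi_N&-1\\1&0\end{pmatrix}\cdots\begin{pmatrix}\sigma-z\xi_1&-1\\1&0\end{pmatrix},\qquad\chi_N=\tfrac1N\mathbb E\log\|T_N\|,\qquad\chi=\lim_N\chi_N.$$

This coordinate has convergence factor $e^{\chi(g)-\theta}$. For $\beta\ge\frac12$ we have $\theta\le\min\{1-\beta,\,0.35\}$ and $\sigma\le2.13$. Hence $0\le\chi_N(x)\le\log(4+|x|)$ for real $x$. If $(\omega,\beta)$ is safe, then

$$\chi\le\theta\quad\text{on }[0.36\,\omega,\ \omega].\tag{4}$$

### 3.1 Encoding the past and the future

For $z\in\mathbb C\setminus[0,\infty)$, define the continued fractions

$$m_k^\pm=\frac1{\sigma-z\xi_k-m^\pm_{k\pm1}}.$$

When $\xi_0=1$, put $z=w^2$ with $\operatorname{Im}w>0$, and set

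$$M^\pm=m^\pm_{\pm1}+\frac{z-\sigma}2,\qquad a^\pm(w)=\frac{M^\pm-\mathrm iw}{M^\pm+\mathrm iw}.$$

Thus $a^+$ depends only on the future of $\xi$, and $a^-$ only on its past. The next two lemmas apply to arbitrary $0/1$ sequences and to $\theta\in[0,0.35]$, including $\theta=0$.

**Lemma 1.** *For each $z$, the continued fractions converge uniformly in $(\xi,\theta)$, and $|m_k^\pm|$ is bounded above and away from zero. The limits are analytic in $z$ and continuous in $(\xi,\theta)$. They lie in $[0,1]$ for $z<0$, and have nonnegative imaginary part for $\operatorname{Im}z>0$. The functions $a^\pm$ are analytic in the upper half-plane, with $|a^\pm|<1$.*

*Proof.* Let $H_N\succ0$ be the $N\times N$ tridiagonal matrix with diagonal entries $\sigma$ and off-diagonal entries $-1$. Let $\Xi_N=\operatorname{diag}(\xi_1,\dots,\xi_N)$. Truncating $m_1^+$ after $N$ levels gives the $(1,1)$ entry of $(H_N-z\Xi_N)^{-1}$. Diagonalizing $H_N^{-1/2}\Xi_NH_N^{-1/2}$ writes this entry as

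$$\int\frac{\mu(d\lambda)}{1-z\lambda}$$

for a positive measure $\mu$ on $[0,\infty)$.

For $z\le0$, each map $x\mapsto1/(\sigma-z\xi_k-x)$ is increasing on $[0,1]$, is positive and at most $1/(2-x)$, and has derivative equal to its own square. So $\mu$ has mass $|\mu|\le1$. By comparison with the iterates of $1/(2-x)$, a composition of $N$ such maps sends $[0,1]$ onto an interval of length at most $1/(N+1)$.

The truncations are therefore locally uniformly bounded in $z$, and converge uniformly in $(\xi,\theta)$ for $z<0$. Montel's theorem extends the convergence to every $z$. The recursion bounds $1/|m_k^+|$. Finally, for each truncation,

$$\frac{M^+}w=\frac{|\mu|-\sigma/2}{w}+\int\frac{\lambda\,\mu(d\lambda)}{1/w-w\lambda}+\frac w2$$

has imaginary part at least $\frac12\operatorname{Im}w$. This gives $|a^+|<1$. The past is handled symmetrically. ∎

Let $\tau=\min\{k\ge1:\xi_k=1\}$ be the waiting time until the same row is used again.

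**Lemma 2.** *If two sequences have waiting times $\tau<\tau'\le\infty$, then their values of $a^+(2\mathrm i)$ differ by at least $e^{-2\tau\theta}/(28\tau^2)$.*

*Proof.* Here $z=-4$. The first sequence has $m_\tau^+\le1/5$ and the second has $m_\tau^+\ge1/\sigma$. These differ by at least $1/4$.

For both sequences, $m_1^+$ is obtained from $m_\tau^+$ by applying $\phi(x)=1/(\sigma-x)$ exactly $\tau-1$ times. The iterates of $\phi$ satisfy $\phi^l(0)=\sinh(l\theta)/\sinh((l+1)\theta)$, read as a limit when $\theta=0$. So on $[0,1]$,

$$(\phi^{\tau-1})'\ge\prod_{l=1}^{\tau-1}\phi^l(0)^2=\Big(\frac{\sinh\theta}{\sinh\tau\theta}\Big)^2\ge\frac{e^{-2\tau\theta}}{\tau^2}.$$

Finally, $a^+=(M^++2)/(M^+-2)$ with $M^+\in[-3.1,-2]$. On this interval the derivative of $a^+$ with respect to $M^+$ has modulus at least $1/7$. ∎

### 3.2 Stability ties the future to the past

Put $\Omega=\sqrt\omega$ and $\mathcal I=[0.7\Omega,\,0.9\Omega]$. Define the $\mathcal F_0$-measurable quantity

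$$\hat a(w)=\frac{\overline{M^-}+\mathrm iw}{\overline{M^-}-\mathrm iw}.$$

**Lemma 3.** *Let $(\omega,\beta)$ be safe. Let $w=s+\mathrm it$ with $s\in\mathcal I$, $t=\eta\Omega$ and $0<\eta\le\frac1{10}$. Then*
$$\mathbb E\big[\xi_0\,|a^+(w)-\hat a(w)|^2\big]\le\frac C\Omega\Big(\frac\theta\eta+\eta^2\Big).$$

*Proof.* Write $z=w^2=x+\mathrm iy$. Then $x\in[0.48\omega,\,0.81\omega]$ and $y=2st\le1.8\,\eta\omega$. On $\{\xi_0=1\}$, let $G=-1/(M^++M^-)$.

*Step 1: a Poisson formula.* The polynomial $P_N(z)=\det(H_N-z\Xi_N)$ has only real zeros, and it is the top left entry of $T_N(z)$. So $\gamma_N=\frac1N\mathbb E\log|P_N|$ is the Poisson integral of its boundary values, which are at most $\chi_N$. Applying $1-y\partial_y$ to the Poisson kernel gives a positive kernel of total mass one, and

$$\gamma_N-y\,\partial_y\gamma_N\le\int_{\mathbb R}\frac{2y^3}{\pi(v^2+y^2)^2}\,\chi_N(x+v)\,dv.$$

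Gaussian elimination from either end writes $1/P_N$ as a product of truncations of $m_1^+,\dots,m_N^+$, or of $m_1^-,\dots,m_N^-$. By Lemma 1,

$$\gamma_N\to\gamma:=-\mathbb E\log|m_0^+|=-\mathbb E\log|m_0^-|.$$

Next, Jacobi's formula gives

$$\partial_y\log|P_N|=\sum_k\xi_k\operatorname{Im}\big[(H_N-z\Xi_N)^{-1}\big]_{kk}.$$

When $\xi_k=1$, the $k$th diagonal entry is a truncation of $G$ centered at $k$, and has modulus at most $1/y$. Hence $\partial_y\gamma_N\to\mathbb E[\xi_0\operatorname{Im}G]$.

Let $N\to\infty$, using dominated convergence. Apply (4) where $|v|\le0.12\omega$, and the logarithmic bound on $\chi$ elsewhere. This yields

$$\gamma-y\,\mathbb E[\xi_0\operatorname{Im}G]\le\theta+Cy^3/\omega^3\le\theta+C\eta^3.\tag{5}$$

*Step 2: Kotani's computation.* The recursion gives $\operatorname{Im}m_0^+=|m_0^+|^2(y\xi_0+\operatorname{Im}m_1^+)$. Almost surely $\xi_k=1$ for infinitely many $k>0$, so these imaginary parts are positive, and

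$$\log\operatorname{Im}m_0^+-\log\operatorname{Im}m_1^+=2\log|m_0^+|+\log\Big(1+\frac{y\xi_0}{\operatorname{Im}m_1^+}\Big).$$

The right side is bounded below. If both logarithms on the left are truncated from below at the same level, their difference has mean zero by stationarity and stays uniformly bounded below. By Fatou's lemma, the right side therefore has mean at most zero.

Since $\log(1+v)\ge v/(1+v/2)$ for $v\ge0$, we get $\mathbb E[\xi_0/\operatorname{Im}M^+]\le2\gamma/y$. The same bound holds for $M^-$. Set

$$Q=\frac1{\operatorname{Im}M^+}+\frac1{\operatorname{Im}M^-},\qquad r=\frac{|M^++\overline{M^-}|}{|M^++M^-|}.$$

Direct calculation gives $Q-4\operatorname{Im}G=Qr^2$. Together with (5),

$$\mathbb E[\xi_0Qr^2]\le4(\theta+C\eta^3)/y.\tag{6}$$

*Step 3: passing to $a^+$.* Let $D_+=|M^++\mathrm iw|$ and $D_-=|\overline{M^-}-\mathrm iw|$. Then

$$D_\pm\ge\operatorname{Im}M^\pm+s\ge2\sqrt{s\operatorname{Im}M^\pm},\qquad|M^++M^-|\le D_++D_-+2s\le2(D_++D_-).$$

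Consequently,

$$|a^+-\hat a|^2=\frac{4|w|^2r^2|M^++M^-|^2}{D_+^2D_-^2}\le16|w|^2r^2\Big(\frac1{D_+}+\frac1{D_-}\Big)^2\le\frac{8|w|^2}s\,Qr^2.$$

Combine this with (6) and $|w|^2/(sy)\le1/t$. ∎

### 3.3 Proof of Theorem 1(i)

Consider

$$F(w)=\xi_0\big(a^+(w)-\mathbb E[a^+(w)\mid\mathcal F_0]\big).$$

This is an analytic function of $w$ with values in $L^2(\mathbb P)$, and $\|F\|\le1$. Choose $\eta=\theta^{1/3}/10$. Conditional expectation is the best $\mathcal F_0$-measurable approximation, so Lemma 3 gives $\|F\|^2\le C\theta^{2/3}/\Omega$ on the segment $\mathcal I+\mathrm it$.

In the half-plane $\{\operatorname{Im}w>t\}$, the harmonic measure of this segment from the point $2\mathrm i$ is at least

$$\frac{0.2\,\Omega}\pi\cdot\frac{1.9}{4.81}\ge\frac\Omega{40}.$$

The function $\log\|F\|$ is subharmonic and nonpositive, and $(C/\Omega)^{\Omega/40}$ is bounded. It follows that

$$\|F(2\mathrm i)\|^2\le C\theta^{\Omega/60}.\tag{7}$$

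*Predicting the waiting time.* Let $R=\lceil\theta^{-\Omega/300}\rceil$, so that $R\theta\le1$. Group the possible values of $a^+(2\mathrm i)$ into $R+1$ sets, according to whether $\tau=1,\dots,R$ or $\tau>R$. By Lemma 2 these sets are at mutual distance at least $1/(210R^2)$.

Let $\hat\tau$ be the label of the set nearest to $\mathbb E[a^+(2\mathrm i)\mid\mathcal F_0]$, with label $R+1$ for the last set. Kac's formula gives $\mathbb E[\xi_0\tau]=1$. By Markov's inequality and (7),

$$\mathbb P(\xi_0=1,\ \hat\tau\ne\tau)\le\frac1R+CR^4\theta^{\Omega/60}\le C\theta^{\Omega/300}.\tag{8}$$

*Predicting the next row.* Apply this rule to each row at its most recent use up to time $0$. Guess that $i_1$ is a row whose predicted next use is time $1$, and guess arbitrarily if there is none.

If the guess is wrong, then for some row exactly one of its true and predicted next uses equals $1$. Sum over the time of that row's most recent use, and shift that time to $0$. The probability of this event for a given row is at most

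$$\sum_{l\ge1}\mathbb P\big(\xi_0=1,\ \hat\tau\ne\tau,\ l\in\{\tau,\hat\tau\}\big)\le2\,\mathbb P(\xi_0=1,\ \hat\tau\ne\tau).$$

Summing (8) over the $n$ rows and using $\theta\le1-\beta$ proves the claim. ∎

### 3.4 Proof of Theorem 1(ii): necessity

Suppose $(\omega,\beta)$ is safe along a sequence $\beta\to1$. By Lemma 1 and Fatou's lemma, Lemma 3 remains true for the functions $a^+$ and $\hat a$ defined with $\theta=0$. We use these functions from now on.

Since

$$\big|\overline{\hat a}-a^-\big|=\frac{4t\,|M^-|}{|M^-+\mathrm i\bar w|\,|M^-+\mathrm iw|}\le\frac{12t}s,$$

we may integrate Lemma 3 over $s\in\mathcal I$ and let $\eta\to0$. Almost surely on $\{\xi_0=1\}$, the boundary values then satisfy

$$a^+(s)=\overline{a^-(s)}\quad\text{for almost every }s\in\mathcal I.\tag{9}$$

Let $\mathcal X$ be the set of all $0/1$ sequences with $\xi_0=1$ that satisfy (9). It has three properties.

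*It is compact.* If a sequence of $\xi$'s converges coordinatewise, the functions $a^\pm$ converge pointwise and boundedly. Their boundary values then converge weak-$*$, because Poisson kernels span a dense subspace of $L^1$. Weak-$*$ limits preserve (9).

*The waiting time is finite on $\mathcal X$.* If $\tau=\infty$, then $m_1^+=1$ and $a^+=(w-2\mathrm i)/(w+2\mathrm i)$. So (9) gives $a^+a^-=1$ almost everywhere on $\mathcal I$. A bounded analytic function is determined by its boundary values on a set of positive measure. Hence $a^+a^-\equiv1$, which contradicts $|a^\pm|<1$.

*On $\mathcal X$ the past determines $\tau$.* The past determines $a^-$. By (9) and the same uniqueness theorem it determines $a^+$, and by Lemma 2 it determines $\tau$.

Being finite, $\tau$ is locally constant on $\mathcal X$. By compactness there is an $N$ such that $\tau$ is a function of $(\xi_{-N},\dots,\xi_0)$ on $\mathcal X$.

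Almost surely, the shift of $\xi$ to each of its use times lies in $\mathcal X$. So the windows of length $N+1$ ending at successive use times form a two-sided orbit of a map on a finite set. Such an orbit is a cycle, and $\xi$ is periodic. This holds for each of the $n$ rows, so the order is periodic. ∎

### 3.5 Periodic orders

Let $\delta=\sigma-2$ and $X_i=\delta I-gZ_i$. With $v_k=u_{k+1}-u_k$, equation (3) reads $v_k-v_{k-1}=X_{i_k}u_k$.

**Lemma 4.** *Let $(i_k)$ be an $N$-periodic sequence with $\frac1N\sum_{k=1}^NZ_{i_k}=W$, and assume $gN^2\lambda_{\max}<4$. Then*
$$\mathcal E=\langle v_k,u_{k+N}\rangle-\langle v_{k+N},u_k\rangle$$
*does not depend on $k$. With $\bar u=\frac12(u_k+u_{k+N})$ and $\tilde u=\frac12(u_k-u_{k+N})$, it satisfies*
$$\mathcal E\ge\Big(\frac4N-gN\lambda_{\max}\Big)\|\tilde u\|^2+N(g\lambda_{\min}-\delta)\|\bar u\|^2.$$

*Proof.* The increment of $\mathcal E$ is $\langle X_{i_k}u_k,u_{k+N}\rangle-\langle X_{i_{k+N}}u_{k+N},u_k\rangle=0$. By shifting time, it suffices to prove the inequality for $k=0$.

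For a path $h=(h_0,\dots,h_N)$ with increments $\Delta_l=h_l-h_{l-1}$, define the quadratic form

$$q(h)=\sum_{l=1}^N\big(\|\Delta_l\|^2+\langle X_{i_l}h_l,h_l\rangle\big).$$

If $h_N=-h_0$, then each $2h_j$ is a signed sum of $\Delta_1,\dots,\Delta_N$. So $4\langle Z_{i_j}h_j,h_j\rangle\le N\sum_l\langle Z_{i_j}\Delta_l,\Delta_l\rangle$. Summing over $j$ gives

$$q(h)\ge\Big(1-\frac{gN^2\lambda_{\max}}4\Big)\sum_l\|\Delta_l\|^2\ge\Big(\frac4N-gN\lambda_{\max}\Big)\|h_0\|^2.\tag{10}$$

In particular, $q$ is positive definite on paths that vanish at both ends. Hence, for given end values, $q$ has a unique minimizer, and this is the unique solution of (3) with those end values.

Let $h^+$ and $h^-$ be the minimizers with end values $(\bar u,\bar u)$ and $(\tilde u,-\tilde u)$. Then $u=h^++h^-$, and $h^+-h^-$ has end values $(u_N,u_0)$. Summation by parts shows that the associated bilinear form satisfies $q(u,h)=\langle v_N,h_N\rangle-\langle v_0,h_0\rangle$. Taking $h=h^+-h^-$ gives

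$$\mathcal E=q(h^-)-q(h^+).$$

Bound $q(h^-)$ from below by (10). Bound $q(h^+)$ from above by the value of $q$ on the constant path $\bar u$. ∎

If also $\delta<g\lambda_{\min}$, the lemma shows that $u_k$ is bounded, so $\rho\le\sqrt\beta$.

*Sufficiency in Theorem 1(ii).* Take $\omega=1/N^2$. For $\beta$ close to $1$, both conditions hold for every stepsize in $[\omega/4,\omega]$. ∎

### 3.6 Proof of Theorem 2

*(i)* Choose the parameters by

$$g=\frac1{8N^2},\qquad\theta=\frac1{6N\sqrt\kappa}.\tag{11}$$

Then $\delta\le2\theta^2\le g/(2\kappa)$, and Lemma 4 gives

$$\|u_k\|^2\le32N\kappa\,\mathcal E.\tag{12}$$

So $\rho\le e^{-\theta}$ and $K_d(\kappa)\le1+1/\theta\le7N\sqrt\kappa$.

*Preparation for (ii) and (iii).* Suppose $(\omega,\beta)$ has finite worst-case complexity $K$. The problem with all $Z_i=I$ forces $\beta<1$ and $\omega<2(1+\beta)<4$.

For the problem with all $Z_i=I/\kappa$, the characteristic roots satisfy $\zeta_1\zeta_2=\beta$ and $(1-\zeta_1)(1-\zeta_2)=\omega/\kappa$. Label them so that $|\zeta_1|=\rho\ge\sqrt\beta\ge|\zeta_2|$. Then $(1-\rho)(1-\sqrt\beta)\le\omega/\kappa$, and

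$$K\ge\max\Big\{\frac1{1-\sqrt\beta},\ \frac{\kappa(1-\sqrt\beta)}\omega\Big\}\ge\sqrt{\kappa/\omega}.\tag{13}$$

If $1-\sqrt\beta\ge\kappa^{-1/4}$, then $K\ge\kappa^{3/4}/4$, which is enough for both claims. So assume the contrary. For $\kappa\ge256$ this gives $1-\beta\le\kappa^{-1/8}\le\frac12$.

Finally, consider the test problem with $Z_j=\lambda I$ and $Z_i=0$ for $i\ne j$. It is admissible when $1/(\kappa p_j)\le\lambda\le1$. On it, SHB behaves as coordinate $j$ in Theorem 1 with stepsize $\omega\lambda$.

*(iii)* The test problems with $\lambda\in[\frac1{16},\frac14]$ show that $(\omega/4,\beta)$ is safe. Theorem 1(i) then gives

$$\sqrt\omega\le4800\,\frac{\log(Cn/\nu)}{\log\kappa}.$$

Insert this into (13).

*(ii)* Suppose $K_d(\kappa)/\sqrt\kappa$ stays bounded along a sequence $\kappa\to\infty$, and take nearly optimal parameters. Then $\beta\to1$. By (13), along a subsequence $\omega\to\omega_\infty\in(0,4]$. The test problems with $\lambda\in[\frac1{21},1]$ show that $(\omega_\infty/5,\beta)$ is eventually safe. By Theorem 1(ii), the order is periodic. ∎

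### 3.7 Proof of Theorem 3

We find many words of the same length on which SHB acts almost identically, and then choose among them at random. Let

$$J=\lceil2\log_2\kappa\rceil,\qquad\ell=J^{nd^2+2},\qquad N=n\ell.$$

Consider the $(n!)^\ell$ words of length $N$ formed by concatenating $\ell$ permutations of $\{1,\dots,n\}$.

*Expansion.* For such a word $\mathbf w$, let $T_{\mathbf w}$ be the map $(u_1,u_0)\mapsto(u_{N+1},u_N)$. Its entries are integer polynomials in the $nd^2$ entries of $X_1,\dots,X_n$.

When all $X_i$ vanish, the evolution over $l\le N$ steps has norm at most $1+2l\le4N$. So the homogeneous part of $T_{\mathbf w}$ of degree $j$ has norm at most

$$\binom Nj(4N)^{j+1}\max_i\|X_i\|^j.$$

This is at most $4N2^{-j}$ whenever all $\|X_i\|\le1/(8N^2)$, even for complex matrices. In that region $\|T_{\mathbf w}\|\le8N$.

*Counting.* Call two words equivalent if their polynomials agree in all degrees up to $J$. There are at most $4d^2(J+1)^{nd^2}$ coefficients to compare. Each is an integer, of modulus at most $8N(8N^2d)^J$ by Cauchy's estimate.

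The logarithm of the number of classes is thus $O_{n,d}(J^{nd^2+1}\log J)=o(\ell)$. For large $\kappa$, some class $\mathcal C$ therefore contains at least $(n!)^{\ell/2}$ words.

*The order.* Concatenate independent uniform words from $\mathcal C$, and apply a uniformly random shift. The resulting order is stationary and ergodic, with $p_i=1/n$. Its entropy rate is at least $\frac1{2n}\log n!\ge\frac14\log n$. Fano's inequality gives

$$-\nu\log\nu-(1-\nu)\log(1-\nu)+\nu\log n\ge\tfrac14\log n,$$

and hence $\nu\ge1/100$.

*The rate.* Use the parameters (11), so that $\|X_i\|\le1/(8N^2)$ for every admissible problem. Fix $\mathbf w_0\in\mathcal C$ and write $T=T_{\mathbf w_0}$. For the periodic repetition of $\mathbf w_0$,

$$\mathcal E=\langle u_1,u_N\rangle-\langle u_0,u_{N+1}\rangle\le8N\|(u_1,u_0)\|^2.$$

So (12) gives $\sup_l\|T^l\|\le23N\sqrt\kappa$. The norm $\|y\|_*=\sup_{l\ge0}\|T^ly\|$ thus satisfies $\|y\|\le\|y\|_*\le23N\sqrt\kappa\,\|y\|$, and $\|T\|_*\le1$.

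Every $\mathbf w\in\mathcal C$ has $\|T_{\mathbf w}-T\|\le8N2^{-J}\le8N\kappa^{-2}$. Since $N$ is polylogarithmic in $\kappa$, for large $\kappa$ we get

$$\|T_{\mathbf w}\|_*\le1+184N^2\kappa^{-3/2}\le e^{1/(12\sqrt\kappa)}=e^{N\theta/2}.$$

Hence $\rho\le e^{-\theta/2}$ along every sample path, and $K_d(\kappa)\le1+12N\sqrt\kappa$. ∎
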